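# A SHORT PROOF OF ERROR BOUNDS FOR NORMAL APPROXIMATION OF LAWLEY–HOTELLING AND BARTLETT–NANDA–PILLAI STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Gaussian MANOVA model under the null hypothesis, with dimension $p$, hypothesis degrees of freedom $q$ and error degrees of freedom $n\geqslant p$. Put $m=n-p+q$. We prove that the distribution functions of the standardized Lawley–Hotelling and Bartlett–Nanda–Pillai statistics differ from the standard normal one by at most $2(q+1)\sqrt{2q(1/p+1/m)}$. This contains the theorems of Lipatiev and Ulyanov, with an explicit constant and without their logarithmic factor. The first statistic is treated by Stein's equation, one integration by parts formula and the inequality of arithmetic and geometric means. The second lies between two statistics of the first kind.

*2020 Mathematics Subject Classification.* Primary 62E17; Secondary 62H10.

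*Key words and phrases.* MANOVA, high dimension, computable error bounds, Stein's method, Wishart distribution.

## 1. Introduction

When the number of measured variables is comparable with the number of observations, the chi-square approximations for MANOVA tests give way to normal ones. To trust a p-value computed from such an approximation, one needs a bound on its error for the given dimension and sample size.

Lipatiev and Ulyanov [1] obtained such bounds for the null distributions of the Lawley–Hotelling and Bartlett–Nanda–Pillai statistics in the Gaussian model. We give a short, self-contained proof of a stronger form of their two main theorems. It needs no truncation, no matrix expansion and no Berry–Esseen theorem, and the only matrix moments it uses are the means of a Wishart matrix and of its inverse.

Section 2 describes the model and earlier work and states Theorems 1 and 2, together with Theorem 3, from which both follow. Section 3 contains four lemmas, of which the first two are classical. The theorems are proved in Section 4.

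## 2. Main results

Let $X=Q\Theta+\mathcal E$, where $Q$ is a known $N\times k$ matrix of rank $k$, $\Theta$ is an unknown $k\times p$ matrix, and the rows of $\mathcal E$ are independent $N_p(0,\Sigma)$ vectors with $\Sigma$ positive definite. We assume throughout that $n=N-k\geqslant p$ and that the hypothesis $H_0:C\Theta=O$ holds, where $C$ is a known $q\times k$ matrix of rank $q$. The hypothesis and error matrices $S_h$ and $S_e$ are then independent, with Wishart distributions $W_p(q,\Sigma)$ and $W_p(n,\Sigma)$ (see [2], Chapter 10). Put

$$m=n-p+q,\qquad r=p/m,\qquad \sigma=\sqrt{2q(1+r)}.$$

The centred Lawley–Hotelling and Bartlett–Nanda–Pillai statistics are

$$
\begin{aligned}
T_{LH}&=\sqrt p\,\Big\{\frac mp\operatorname{tr}S_hS_e^{-1}-q\Big\},\\
T_{BNP}&=\sqrt p\,(1+r)\Big\{\frac{n+q}{p}\operatorname{tr}S_h(S_h+S_e)^{-1}-q\Big\}.
\end{aligned}
$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

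Wakaki, Fujikoshi and Ulyanov [3] expanded the distributions of both statistics in powers of $p^{-1/2}$, for fixed $q$ and $p/n\to c\in(0,1)$, without computable remainder bounds. Lipatiev and Ulyanov [1] (see also [4], [5]) proved that

$$\sup_z\big|\mathbf P(T_G/\sigma<z)-\Phi(z)\big|\leqslant\frac{K_G(r,q)\ln m}{\sqrt m}\quad\text{for } m>M_G(r,q),\tag{1}$$

where $G$ is $LH$ or $BNP$ and $K_G$ is computable. They linearize each statistic separately, control the remainders on events of high probability, and apply Berry–Esseen inequalities to the matrix entries and to the linear term. Bounds of order $m^{-1/2}$ for general smooth functions of sums of independent vectors are also available, by the considerably longer arguments of Pinelis and Molzon [6], which build on Chen and Shao [7]. So the order $m^{-1/2}$ is not new in itself. Our contribution is the proof and the explicit form of the bound.

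**Theorem 1.** *Under $H_0$, for all $q\geqslant1$ and $n\geqslant p\geqslant1$,*

$$\sup_z\Big|\mathbf P\Big(\frac{T_{LH}}{\sigma}<z\Big)-\Phi(z)\Big|\leqslant\frac{K(r,q)}{\sqrt m},\qquad K(r,q)=2(q+1)\sqrt{\frac{2q(1+r)}{r}}.$$

**Theorem 2.** *Under the same assumptions and with the same constant,*

$$\sup_z\Big|\mathbf P\Big(\frac{T_{BNP}}{\sigma}<z\Big)-\Phi(z)\Big|\leqslant\frac{K(r,q)}{\sqrt m}.$$

Since $\ln m>1$ for $m>2$, these theorems give (1) with $K_G=K$ and $M_G=2$.

Both follow from one statement about $q\times q$ matrices. Put

$$\varepsilon=\sqrt{\frac2{pq}+\frac2{mq}},\qquad \eta=q(q+1)\varepsilon,$$

so that $\sigma=q\varepsilon\sqrt p$ and $K(r,q)/\sqrt m=2\eta$. For $p,m\geqslant q$, let $B$ and $W$ be independent, with $pB\sim W_q(p,I_q)$ and $mW\sim W_q(m,I_q)$. Thus $\mathbf EB=\mathbf EW=I_q$. Define

$$T=\frac{\operatorname{tr}BW^{-1}-q}{q\varepsilon},\qquad L=\frac{\operatorname{tr}B-\operatorname{tr}W}{q\varepsilon}.\tag{2}$$

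**Theorem 3.** *For all integers $p,m\geqslant q\geqslant 1$,*

$$\sup_z|\mathbf P(T<z)-\Phi(z)|\leqslant2\eta.$$

Theorem 3 is proved by Stein's method (see [8]). We integrate by parts against $L$, which is close to $T$, and pay $\mathbf E|T-L|$ for the difference. This scheme is known: Angst, Herry, Malicet and Poly ([9], Theorem 2.1) formulate it for diffusion generators and apply it to $\beta$-ensembles. Three observations make it short here. The statistic $T$ depends on the scales of $B$ and $W$ only through their ratio (Lemma 4). The remainder $T-L$ is a difference of two non-negative variables with small, explicit means (Lemma 3). Finally, $\eta$ is symmetric in $p$ and $m$, which lets us deduce Theorem 2 from the two-sided inequality (7) below.

## 3. Lemmas

The first lemma is the classical duality between $p$ and $q$, also used in [1] and [3]. We include its proof for completeness.

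**Lemma 1.** *Let $p\geqslant q$, and let $x_1,\dots,x_q>0$ be the eigenvalues of $BW^{-1}$. The non-zero eigenvalues of $S_hS_e^{-1}$ have the same joint distribution, up to ordering, as $rx_1,\dots,rx_q$.*

*Proof of Lemma 1.* The eigenvalues are invariant under a change of basis in $\mathbb R^p$, so we take $\Sigma=I_p$. Let $\Pi_j$ project $\mathbb R^{n+q}=\mathbb R^{p+m}$ onto the first $j$ coordinates, and let $H$ be a Haar distributed orthogonal matrix of order $p+m$.

Write $S_h=Z^T\Pi_qZ$ and $S_h+S_e=Z^TZ$, where $Z$ is a $(p+m)\times p$ standard normal matrix. The non-zero eigenvalues of $S_h(S_h+S_e)^{-1}$ are those of $\Pi_qZ(Z^TZ)^{-1}Z^T$. By rotation invariance, this matrix is distributed as $\Pi_qH\Pi_pH^T$.

The same argument with a $(p+m)\times q$ normal matrix leads from $pB(pB+mW)^{-1}$ to $\Pi_pH\Pi_qH^T$. The latter has the same eigenvalues as $\Pi_qH^T\Pi_pH$, and $H^T$ is distributed as $H$. So the two sets of non-zero eigenvalues have the same law. Now apply the map $u\mapsto u/(1-u)$. □

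The next lemma gives the standard solution of Stein's equation (see [8], Lemmas 2.2 and 2.3).

**Lemma 2.** *Fix $z$ and put $f(x)=\Phi(\min(x,z))\{1-\Phi(\max(x,z))\}/\phi(x)$. Then $f$ is continuous, $|f|\leqslant1$, and for $x\ne z$*

$$f'(x)-xf(x)=\mathbf 1\{x<z\}-\Phi(z),\qquad |f'(x)|\leqslant1.$$

*Proof of Lemma 2.* The equation follows by differentiation. For $x<z$, the inequality $t(1-\Phi(t))\leqslant\phi(t)$, $t\geqslant 0$, gives $\Phi(z)-1\leqslant xf(x)\leqslant\Phi(z)$, so $0\leqslant f'(x)\leqslant1$. The case $x>z$ follows on replacing $(x,z)$ by $(-x,-z)$. Finally, $0<f\leqslant\Phi(1-\Phi)/\phi\leqslant1$. Indeed, the even function $\phi-\Phi(1-\Phi)$ vanishes at infinity and has derivative $\phi(x)(2\Phi(x)-1-x)\leqslant0$ for $x\geqslant0$. □

**Lemma 3.** *If $p,m>q+1$, then*

$$\mathbf E|T-L|\leqslant\frac{q+1}{\varepsilon}\Big(\frac1{m-q-1}+\frac2{p-q-1}\Big).\tag{3}$$

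*Proof of Lemma 3.* By (2), $q\varepsilon(T-L)=D_1-D_2$, where

$$D_1=\operatorname{tr}BW^{-1}+\operatorname{tr}W+\operatorname{tr}B^{-1}-3q,\qquad D_2=\operatorname{tr}B+\operatorname{tr}B^{-1}-2q.$$

The $3q$ eigenvalues of $BW^{-1}$, $W$ and $B^{-1}$ are positive and have product $1$. Hence $D_1\geqslant0$ by the inequality of arithmetic and geometric means. Likewise $D_2\geqslant0$. Therefore $q\varepsilon\,\mathbf E|T-L|\leqslant\mathbf ED_1+\mathbf ED_2$.

Write $mW=Y^TY$ with $Y$ an $m\times q$ standard normal matrix. Each diagonal entry of $(mW)^{-1}$ is the reciprocal of the squared distance from a column of $Y$ to the span of the others. It is thus distributed as $1/\chi^2_{m-q+1}$ and has mean $1/(m-q-1)$. The same applies to $pB$. Using also independence and $\mathbf EB=I_q$, we get

$$\mathbf E\operatorname{tr}BW^{-1}=\mathbf E\operatorname{tr}W^{-1}=q+\frac{q(q+1)}{m-q-1},\qquad \mathbf E\operatorname{tr}B^{-1}=q+\frac{q(q+1)}{p-q-1}.$$

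Together with $\mathbf E\operatorname{tr}B=\mathbf E\operatorname{tr}W=q$, this gives (3). □

**Lemma 4.** *Let $p,m>q+1$. Then $T$ has a density, $\mathbf EL^2=1$, and for every bounded Lipschitz function $f$*

$$\mathbf E[Lf(T)]=\mathbf E[(1+\varepsilon T)f'(T)].\tag{4}$$

*Proof of Lemma 4.* Put $\xi=p\operatorname{tr}B\sim\chi^2_{pq}$ and $\zeta=m\operatorname{tr}W\sim\chi^2_{mq}$. Then

$$\varepsilon L=\Big(\frac{\xi}{pq}-1\Big)-\Big(\frac\zeta{mq}-1\Big),\tag{5}$$

so $\mathbf EL^2=1$. The length of a standard normal vector is independent of its direction. Hence

$$R:=1+\varepsilon T=q^{-1}\operatorname{tr}BW^{-1}=\kappa\,\xi/\zeta,$$

where $\kappa>0$ is a function of $B/\operatorname{tr}B$ and $W/\operatorname{tr}W$, and $\kappa,\xi,\zeta$ are independent. In particular, $T$ has a density. Also $\mathbf ER<\infty$ by Lemma 3.

The density $g$ of $V\sim\chi^2_d$ satisfies $(2xg(x))'=(d-x)g(x)$, and $xg(x)$ vanishes at $0$ and at $\infty$. Integration by parts gives the familiar identity

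$$\mathbf E\Big[\Big(\frac Vd-1\Big)h(V)\Big]=\frac2d\,\mathbf E[Vh'(V)]$$

for bounded, locally Lipschitz $h$ on $(0,\infty)$ with $\mathbf E|Vh'(V)|<\infty$. Apply it to $f(T)$, first as a function of $\xi$ and then as a function of $\zeta$, with the other two variables fixed. Since $\xi\,\partial T/\partial\xi=R/\varepsilon=-\zeta\,\partial T/\partial\zeta$, formula (5) yields

$$\varepsilon\,\mathbf E[Lf(T)]=\Big(\frac2{pq}+\frac2{mq}\Big)\frac{\mathbf E[Rf'(T)]}{\varepsilon}=\varepsilon\,\mathbf E[Rf'(T)].\qquad\square$$

## 4. Proofs of theorems

We begin with Theorem 3 and then deduce the two main results.

*Proof of Theorem 3.* There is nothing to prove if $\eta\geqslant1/2$, so let $\eta<1/2$. Then $\varepsilon\leqslant\eta/2<1/4$ and

$$(q+1)\Big(\frac1p+\frac1m\Big)=\frac{\eta\varepsilon}2<\frac1{16}.$$

In particular $p,m>16(q+1)$, and Lemma 3 gives

$$\delta:=\mathbf E|T-L|\leqslant\frac{16}{15}\cdot\frac{2(q+1)}{\varepsilon}\Big(\frac1p+\frac1m\Big)=\frac{16}{15}\,\eta.$$

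Take $f$ from Lemma 2. By (4),

$$\mathbf P(T<z)-\Phi(z)=\mathbf E[f'(T)-Tf(T)]=\mathbf E[(L-T)f(T)]-\varepsilon\,\mathbf E[Tf'(T)].$$

We have $|f|\leqslant1$, $|f'|\leqslant1$ and $\mathbf E|T|\leqslant\mathbf E|L|+\delta\leqslant1+\delta$. Therefore

$$|\mathbf P(T<z)-\Phi(z)|\leqslant\varepsilon+(1+\varepsilon)\delta\leqslant\frac\eta2+\frac54\cdot\frac{16}{15}\,\eta<2\eta.\qquad\square$$

*Proof of Theorems 1 and 2.* Always $m\geqslant q$. If $p<q$, then $\eta>1$ and both theorems are trivial. Let $p\geqslant q$. By Lemma 1 and the relations $\sigma=q\varepsilon\sqrt p$ and $n+q=p+m$, we may take

$$\frac{T_{LH}}\sigma=\frac1{q\varepsilon}\sum_{i=1}^q(x_i-1)=T,\qquad \frac{T_{BNP}}\sigma=\frac1{q\varepsilon}\sum_{i=1}^q\frac{(1+r)(x_i-1)}{1+rx_i}.\tag{6}$$

Theorem 1 now follows from Theorem 3.

For every $x>0$,

$$1-\frac1x\leqslant\frac{(1+r)(x-1)}{1+rx}\leqslant x-1,$$

because the two differences equal $(x-1)^2/\{x(1+rx)\}$ and $r(x-1)^2/(1+rx)$. The numbers $1/x_i$ are the eigenvalues of $WB^{-1}$, so (6) gives

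$$-T^*\leqslant\frac{T_{BNP}}\sigma\leqslant T,\qquad\text{where }\ T^*=\frac{\operatorname{tr}WB^{-1}-q}{q\varepsilon}.\tag{7}$$

The variable $T^*$ is $T$ with $(B,p)$ and $(W,m)$ interchanged. This leaves $\varepsilon$ and $\eta$ unchanged, so Theorem 3 applies to $T^*$ as well. Hence, for every $z$,

$$\Phi(z)-2\eta\leqslant\mathbf P(T<z)\leqslant\mathbf P\Big(\frac{T_{BNP}}\sigma<z\Big)\leqslant1-\mathbf P(T^*<-z)\leqslant\Phi(z)+2\eta.$$

This proves Theorem 2. □

**Remark.** The upper inequality in (7) is a recentred form of the ordering of the Wald, likelihood ratio and Lagrange multiplier statistics due to Berndt and Savin [10]. The middle member of that ordering is covered too. Let $\Lambda=\det S_e/\det(S_h+S_e)$ be Wilks' statistic and put

$$T_{LR}=-\sqrt p\,(1+1/r)\{\ln\Lambda+q\ln(1+r)\}.$$

For $p\geqslant q$, applying $1-1/u\leqslant\ln u\leqslant u-1$ to $u=(1+rx_i)/(1+r)$ gives $T_{BNP}\leqslant T_{LR}\leqslant T_{LH}$. So the bound of Theorems 1 and 2 also holds for $T_{LR}/\sigma$. A Berry–Esseen bound for Wilks' statistic was obtained earlier in [11].

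## References

[1] A. A. Lipatiev and V. V. Ulyanov, Non-asymptotic analysis of approximations for Lawley–Hotelling and Bartlett–Nanda–Pillai statistics in high-dimensional settings, Technical Report TR20-01, Hiroshima University, 2020.

[2] R. J. Muirhead, Aspects of Multivariate Statistical Theory, John Wiley & Sons, New York, 1982.

[3] H. Wakaki, Y. Fujikoshi and V. V. Ulyanov, Asymptotic expansions of the distributions of MANOVA test statistics when the dimension is large, Hiroshima Math. J., **44** (2014), No. 3, 247–259.

[4] A. A. Lipatiev and V. V. Ulyanov, Non-asymptotic analysis of Lawley–Hotelling statistic for high dimensional data, Zap. Nauchn. Sem. POMI, **486** (2019), 178–189.

[5] A. A. Lipatiev, Nonasymptotic analysis of Bartlett–Nanda–Pillai statistic for high-dimensional data, Informatics and Applications, **15** (2021), No. 1, 72–77.

[6] I. Pinelis and R. Molzon, Optimal-order bounds on the rate of convergence to normality in the multivariate delta method, Electron. J. Stat., **10** (2016), No. 1, 1001–1063.

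[7] L. H. Y. Chen and Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, Bernoulli, **13** (2007), No. 2, 581–599.

[8] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, Normal Approximation by Stein's Method, Springer, Heidelberg, 2011.

[9] J. Angst, R. Herry, D. Malicet and G. Poly, Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles, arXiv:2403.17211 (2024).

[10] E. R. Berndt and N. E. Savin, Conflict among criteria for testing hypotheses in the multivariate linear regression model, Econometrica, **45** (1977), 1263–1278.

[11] V. V. Ulyanov, H. Wakaki and Y. Fujikoshi, Berry–Esseen bound for high dimensional asymptotic approximation of Wilks' Lambda distribution, Statist. Probab. Lett., **76** (2006), No. 12, 1191–1200.
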